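# Behavioral equations of state from prediction errors and moment balances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigating cell acts on what it senses, and its actions decide what it senses next. Das and ten Wolde expressed the performance of two model navigators through the transfer entropies around this loop, in relations called Behavioral Equations of State (BESTs). We give a short proof of both relations that needs no Riccati equation, no analysis of closed-loop roots beyond stability, and no perturbation hierarchy. For the linear spatial-sensing model, we obtain the exact BEST at every gradient for which the model is stable. For temporal sensing, the strictly bilinear model has no steady state, so its BEST is a statement about leading terms of a formal expansion. We recover those terms directly. We then prove the BEST as a steady-state law with an error bound, for shallow gradients and weak actuation, whenever the actuator is linear near zero and saturates below the velocity relaxation rate.

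---

Chemotaxis closes a loop between a cell and its surroundings. Receptors turn the attractant signal into an internal variable, that variable steers the cell, and the resulting motion changes the signal. Both halves of the loop are noisy, and the fidelity of each can be measured by a transfer entropy rate [1]. The sensory half is known to limit how fast bacteria climb a gradient [2]. Das and ten Wolde [3] found that, in two minimal models, the two rates and one ratio of timescales fix the performance.

Their derivation takes a separate route for each model. For spatial sensing, following Chétrite et al. [4], they factorize closed-loop power spectra with sixth-order denominators and solve a nested-radical equation for a sum of roots. For temporal sensing, they expand stochastic Riccati equations to second order in the actuator gain.

Here we show that much less is needed. Each rate is the mean-square error made in predicting the force on a variable from that variable's own past. In the spatial model this error can be written down in one line, the same line for both directions. In the temporal model it suffices to show that the best prediction is small. In both models, the performance follows from stationarity of a few moments.

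## Results

We use the notation of Ref. [3]. The sensory output $f$ and the velocity $v$ relax at rates $F$ and $H$ and have noise strengths $D_f$ and $D_v$. The sensory and actuator gains are $G$ and $J$. All parameters are positive, and $\rho=F/H$.

We measure time in units of $1/H$, and $f$, $v$ and the position $x$ in units of $\sqrt{D_f/H}$, $\sqrt{D_v/H}$ and $\sqrt{D_v/H^3}$. The noises $\psi$ and $\eta$ are then independent and white, with covariance $2\delta(t-t')$. Brackets denote steady-state averages, and $\|X\|^2=\langle X^2\rangle$.

Let $y$ be $f$ or $v$, and let bold letters denote entire histories up to time $0$. The transfer entropy rate into $y$, and the feedforward and feedback information, are

$$
\dot{\mathcal T}_{\to y}=\lim_{\tau\downarrow0}\frac1\tau\left\langle\log\frac{P[y_\tau\mid\mathbf f,\mathbf v]}{P[y_\tau\mid\mathbf y]}\right\rangle,\qquad
\mathcal T_{\rm FF}=\dot{\mathcal T}_{\to f},\qquad
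\mathcal T_{\rm FB}=\dot{\mathcal T}_{\to v}/\rho. \tag{1}
$$

In both models $\dot y=-\gamma y+h+\text{noise}$, where $\gamma$ is constant and $h$ is the coupling force. With $\hat h=\langle h\mid\mathbf y\rangle$,

$$
\dot{\mathcal T}_{\to y}=\tfrac14\|h-\hat h\|^2. \tag{2}
$$

This is a form of the classical link between information and causal estimation [5–7], which Ref. [3] uses for temporal sensing. Materials and Methods proves Eq. 2 and the results below.

### The spatial-sensing model has three dimensionless parameters

Near a concentration peak of curvature $k$, the model of Ref. [3] reads

$$
\dot x=v,\qquad \dot f=-\rho f-ax+\psi,\qquad \dot v=-v+\rho bf+\eta, \tag{3}
$$

where $a=(Gk/H^2)\sqrt{D_v/D_f}$ and $b=(J/F)\sqrt{D_f/D_v}$. The normalized performance is the localization, $\mathcal P/\mathcal P_0=1/\langle x^2\rangle$.

The characteristic polynomial is $\chi(s)=s(s+1)(s+\rho)+\rho ab$. By the Routh–Hurwitz criterion it is stable, meaning that all its roots have negative real part, exactly when $ab<1+\rho$.

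### Two information flows and one timescale ratio fix localization

Each information flow measures one of the two couplings.

**BEST for spatial sensing.** *Suppose $ab<1+\rho$. Then*

$$
\widetilde{\mathcal T}_{\rm FF}\equiv\frac{(1+2\mathcal T_{\rm FF})^2-1}{2}=a,\qquad
\widetilde{\mathcal T}_{\rm FB}\equiv\sqrt{(1+2\mathcal T_{\rm FB})^2-1}=b, \tag{4}
$$

*and*

$$
\frac{\mathcal P}{\mathcal P_0}=
\frac{\rho\,\widetilde{\mathcal T}_{\rm FF}\widetilde{\mathcal T}_{\rm FB}\,\bigl(1+\rho-\widetilde{\mathcal T}_{\rm FF}\widetilde{\mathcal T}_{\rm FB}\bigr)}
{\rho(1+\rho)\bigl(1+\widetilde{\mathcal T}_{\rm FB}^2\bigr)+\widetilde{\mathcal T}_{\rm FF}\widetilde{\mathcal T}_{\rm FB}}. \tag{5}
$$

This is Eq. 5 of Ref. [3]. Letting $k\to0$ with the other parameters fixed gives the shallow-gradient BEST, their Eq. 3:

$$
\frac{\mathcal P}{\mathcal P_0}=\frac{2\,\mathcal T_{\rm FF}}{\widetilde{\mathcal T}_{\rm FB}+1/\widetilde{\mathcal T}_{\rm FB}}\,\bigl[1+O(\mathcal T_{\rm FF})\bigr]. \tag{6}
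$$

The leading term peaks at $\widetilde{\mathcal T}_{\rm FB}=1$, that is, at $\mathcal T_{\rm FB}=(\sqrt2-1)/2$.

### The bilinear temporal-sensing model has no steady state

On a ramp of slope $g$, the temporal-sensing model is

$$
\dot f=-\rho f+\alpha v+\psi,\qquad \dot v=-v+uv+\eta,\qquad u=\sigma(\beta f), \tag{7}
$$

where $\alpha=(Gg/H)\sqrt{D_v/D_f}$ and $\beta=(J/H)\sqrt{D_f/H}$. The normalized performance is the drift, $\mathcal P/\mathcal P_0=\langle v\rangle$.

Ref. [3] takes $\sigma(\zeta)=\zeta$ and notes that feedback runs away at large gain unless the variables are bounded. In fact runaway occurs for all $\alpha,\beta>0$, so no stationary distribution exists. The steady-state averages of Ref. [3] must therefore be read as formal series in $J$. To obtain true averages, we fix any actuator satisfying

$$
\sigma\ \text{Lipschitz},\qquad |\sigma|\le\theta<1,\qquad \sigma(\zeta)=\zeta+O(\zeta^2)\ \text{ as }\zeta\to0. \tag{8}
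$$

This class contains the bilinear actuator clipped at $\pm\theta$. Clipping leaves the expansion of the equations of motion in $J$ unchanged at every order. It also has little effect on trajectories. Started together from the clipped steady state with the same noise, the clipped and unclipped models coincide up to time $\tau$, except with probability $O\bigl((1+\tau)\beta^n\bigr)$ for every $n$.

### A weakly sensed variable is hard to predict

The leading terms need no filtering. For $u=\beta f$, Eq. 2 and stationarity of $\langle v\rangle$ and $\langle fv\rangle$ formally give

$$
\mathcal T_{\rm FF}=\frac{\alpha^2}{4}\|v-\hat v\|^2,\qquad
\mathcal T_{\rm FB}=\frac{\beta^2}{4\rho}\|v(f-\hat f)\|^2,\qquad
\langle v\rangle=\frac{\alpha\beta\langle v^2\rangle+\beta^2\langle f^2v\rangle}{1+\rho},
$$

where $\hat v=\langle v\mid\mathbf f\rangle$ and $\hat f=\langle f\mid\mathbf v\rangle$. The couplings already stand in front, so the leading coefficients are averages in the uncoupled system. There $f$ and $v$ are independent and centered, with variances $1/\rho$ and $1$, and $\hat f=\hat v=0$. This yields $\alpha^2/4$, $\beta^2/(4\rho^2)$ and $\alpha\beta/(1+\rho)$, which is the formal result of Ref. [3].

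To make this a proof, we must show that an infinitely long but weakly coupled history still predicts little. One inequality does so in both directions. Let $\xi_1,\xi_2$ be the two noises in either order. Consider stationary, square-integrable processes obeying

$$
\dot y=-\gamma y+h+\xi_1,\qquad \dot z=-\lambda z+\xi_2,
$$

where $\lambda$ is a function of $y$ with $0<\lambda_-\le\lambda\le\lambda_+$. However $h$ depends on the past of the whole system,

$$
\bigl\|\langle z\mid\mathbf y\rangle\bigr\|\le\frac{\lambda_+}{\lambda_-^2}\,\|h\|. \tag{9}
$$

### The same three quantities fix the drift at weak coupling

**BEST for temporal sensing.** *Fix $\rho>0$ and an actuator obeying Eq. 8. For $0<\alpha,\beta\le1$, Eq. 7 has a unique steady state. As $\alpha,\beta\to0$ at any relative rate,*

$$
\mathcal T_{\rm FF}=\frac{\alpha^2}{4}\bigl[1+O(\alpha^2+\beta)\bigr],\qquad
\mathcal T_{\rm FB}=\frac{\beta^2}{4\rho^2}\bigl[1+O(\beta)\bigr],\qquad
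\langle v\rangle=\frac{\alpha\beta}{1+\rho}\bigl[1+O(\beta)\bigr], \tag{10}
$$

*and therefore*

$$
\frac{\mathcal P}{\mathcal P_0}=4\,\frac{\rho}{1+\rho}\sqrt{\mathcal T_{\rm FF}}\sqrt{\mathcal T_{\rm FB}}\;\bigl[1+O(\alpha^2+\beta)\bigr]. \tag{11}
$$

*The implied constants depend only on $\rho$ and $\sigma$.*

This is Eq. 7 of Ref. [3], in the same regime of shallow gradients and weak actuation, now with a proved remainder. The leading term does not depend on how the actuator saturates.

## Discussion

Both proofs are short because they avoid computing quantities that drop out of the BEST. For spatial sensing, the closed-loop polynomial $\chi$ does not appear in the prediction error, and only its stability is used. For temporal sensing, the optimal predictor enters only the remainder, so a bound on its size is enough. We do not rederive the other results of Ref. [3]: the explicit $J^2$ correction to $\mathcal T_{\rm FF}$, the single-step transfer entropies, and the *E. coli* simulations. Neither BEST depends on them.

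Several earlier works compute transfer entropies of linear diffusions, using Kalman–Bucy filters or Riccati equations: Horowitz and Sandberg [8], Newton [9], and Barnett et al. [10]. These methods offer another route to Eq. 4, and it is already known that a linear rate does not depend on the return coupling [10]. That route rests on a general filtering or Riccati theorem, whereas Eq. 15 below is checked directly. The predictor in Eq. 15 is a closed-loop version of the classical Wiener filter for a signal in white noise [11]. These linear methods do not cover Eq. 7. There our tool is Eq. 9, which combines two standard entropy inequalities and does not require Gaussian conditional distributions.

Chen et al. [12] also find the geometric mean of two information flows, by a weak-coupling expansion of a four-state navigator. Their relation uses single-step transfer entropies. The full-history rates considered here require control of the entire past, which Eq. 9 supplies.

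## Materials and Methods

Brownian motions below have variance $2t$ per component. Besides elementary stochastic calculus and the data-processing inequality, we use two general facts.

*Girsanov's entropy bound* (Ref. [13], Proposition 1, rescaled and applied conditionally). Let $B$ be a Brownian motion for a filtration $(\mathcal G_t)$, and let $\mu$ be progressively measurable. On $[0,\tau]$, the relative entropy $D$ satisfies

$$
\Bigl\langle D\Bigl(\mathrm{Law}\bigl(B+\textstyle\int\mu\,dt\,\big|\,\mathcal G_0\bigr)\,\Big\|\,\mathrm{Law}(B)\Bigr)\Bigr\rangle\le\frac14\int_0^\tau\|\mu_t\|^2dt. \tag{12}
$$

*The Lyapunov criterion* [14]. Consider a diffusion with generator $L$, locally Lipschitz drift and constant nondegenerate noise. Suppose a smooth $U\ge0$ tends to infinity at infinity and obeys $LU\le C_1-C_2U$ with $C_2>0$. Then the diffusion does not explode, it has a unique stationary law, and $\langle U\rangle\le C_1/C_2$.

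### Transfer entropy rate as a prediction error

Let $\mathcal G_t$ be either the full history or the history of $y$, and put $m_t=\langle-\gamma y_t+h_t\mid\mathcal G_t\rangle$. By stationarity, $\|m_t-m_0\|=\|m_0-m_{-t}\|$. This tends to zero as $t\downarrow0$, by continuity of the paths and martingale convergence.

The process $y_t-y_0-\int_0^tm$ is a continuous $\mathcal G$-martingale with quadratic variation $2t$. By Lévy's characterization it is a Brownian motion. Let $\Delta=y_\tau-y_0$, and let $\phi$ be the density of $\mathcal N(0,2\tau)$. Eq. 12 with $\mu_t=m_t-m_0$, followed by data processing, gives

$$
0\le\left\langle\log\frac{P[\Delta\mid\mathcal G_0]}{\phi(\Delta-m_0\tau)}\right\rangle\le\frac14\int_0^\tau\|m_t-m_0\|^2dt=o(\tau).
$$

Hence

$$
\left\langle\log\frac{P[\Delta\mid\mathcal G_0]}{\phi(\Delta)}\right\rangle=\frac12\langle m_0\Delta\rangle-\frac\tau4\|m_0\|^2+o(\tau)=\frac\tau4\|m_0\|^2+o(\tau).
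$$

Subtract this identity for the two histories. By Pythagoras, the two values of $\|m_0\|^2$ differ by $\|h-\hat h\|^2$. This proves Eq. 2.

### Information in the spatial-sensing model

The histories of $x$ and $v$ determine each other. Indeed, $\mathbf v$ gives every increment $x_0-x_{-t}$, and the long-time average of these increments converges to $x_0$ in mean square.

With $s=d/dt$, Eq. 3 becomes $(s+\rho)f=-ax+\psi$ and $s(s+1)x=\rho bf+\eta$. Taken in either order, these equations have the form

$$
r(s)\,y=cz+\xi_1,\qquad p(s)\,z=c'y+\xi_2,\qquad\text{so that}\quad y=\frac{p\,\xi_1+c\,\xi_2}{\chi}. \tag{13}
$$

Here $y$ is observed, and $h=cz$ is the force to be predicted. Choose a stable polynomial $q$ as follows, and let $\kappa$ be the leading coefficient of $\ell=q-p$.

| Direction | $y$ | $z$ | $c$ | $p$ | $q$ | $\kappa$ |
|---|---|---|---|---|---|---|
| Feedforward | $f$ | $x$ | $-a$ | $s^2+s$ | $s^2+\sqrt{1+2a}\,s+a$ | $\sqrt{1+2a}-1$ |
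| Feedback | $x$ | $f$ | $\rho b$ | $s+\rho$ | $s+\rho\sqrt{1+b^2}$ | $\rho(\sqrt{1+b^2}-1)$ |

In both rows, at $s=i\omega$,

$$
|q|^2=|p|^2+c^2. \tag{14}
$$

By Eq. 13, $q\,h=c\,pz+\ell\,cz=c(c'y+\xi_2)+\ell(ry-\xi_1)$. Dividing by $q$ gives

$$
h=\frac{cc'+\ell r}{q}\,y+e,\qquad e=\frac{c\,\xi_2-\ell\,\xi_1}{q}. \tag{15}
$$

Since $q$ is stable, the first term is a function of $\mathbf y$. It is a causal filter of $y$, plus a multiple of $\dot x=v$ in the feedback row.

The second term is independent of $\mathbf y$. Eq. 14 gives $c^2-\ell\bar p=q\bar\ell$, so for $t\ge0$,

$$
\langle e_0\,y_{-t}\rangle=\frac1\pi\int\frac{c^2-\ell\bar p}{q\bar\chi}\,\mathrm e^{i\omega t}d\omega=\frac1\pi\int\frac{\ell(-i\omega)}{\chi(-i\omega)}\,\mathrm e^{i\omega t}d\omega=0.
$$

The last integral vanishes because $\ell(-s)/\chi(-s)$ is $O(s^{-2})$ and has no poles in $\mathrm{Re}\,s\le0$. All variables are centered and jointly Gaussian, so zero correlation implies independence. Thus $e=h-\hat h$.

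Eq. 14 also gives $c^2+|\ell|^2=2\,\mathrm{Re}(\ell\bar q)$. Therefore

$$
\|e\|^2=\frac1\pi\int\frac{c^2+|\ell|^2}{|q|^2}\,d\omega=\frac2\pi\int\mathrm{Re}\,\frac\ell q\,d\omega=\frac2\pi\int\frac{\kappa\,d\omega}{1+\omega^2}=2\kappa.
$$

The third equality holds because $\ell/q-\kappa/(s+1)$ is $O(s^{-2})$ and has no poles in $\mathrm{Re}\,s\ge0$. By Eq. 2, each rate equals $\kappa/2$. The last column of the table now gives Eq. 4.

### Performance in the spatial-sensing model

Put $V=\langle v^2\rangle$. Stationarity of the averages of $x^2$, $xv$, $v^2$ and $f^2$ gives, in turn,

$$
\langle xv\rangle=0,\qquad \rho b\langle xf\rangle=-V,\qquad \rho b\langle fv\rangle=V-1,\qquad \rho\langle f^2\rangle=1+\frac{aV}{\rho b}.
$$

Stationarity of $\langle fv\rangle$ gives $(1+\rho)\langle fv\rangle=\rho b\langle f^2\rangle$. This reads $(1+\rho)(V-1)=\rho b^2+abV$, so

$$
V=\frac{1+\rho+\rho b^2}{1+\rho-ab}.
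$$

Finally, stationarity of $\langle xf\rangle$ gives $a\langle x^2\rangle=\langle fv\rangle-\rho\langle xf\rangle$. Hence

$$
\rho ab\,\langle x^2\rangle=(1+\rho)V-1=\frac{\rho(1+\rho)(1+b^2)+ab}{1+\rho-ab}.
$$

Together with Eq. 4, this proves Eq. 5.

### Bound on prediction at weak coupling

Let $N_\tau=\int_{-\tau}^0\xi_2\,dt$. Apply Eq. 12 on $[-\tau,0]$, with the full history as filtration, to the pair $\bigl(\int(\xi_1+h)\,dt,\ \int\xi_2\,dt\bigr)$.

The history $\mathbf y$ is determined by the first component and the full history up to $-\tau$. Under the driftless reference law, $N_\tau$ is independent of both. By data processing,

$$
\bigl\langle D\bigl(\mathrm{Law}(N_\tau\mid\mathbf y)\,\big\|\,\mathcal N(0,2\tau)\bigr)\bigr\rangle\le\tau\|h\|^2/4.
$$

Any law $\nu$ with mean $m$ has $D(\nu\|\mathcal N(0,2\tau))=D(\nu\|\mathcal N(m,2\tau))+m^2/(4\tau)\ge m^2/(4\tau)$. Therefore

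$$
\bigl\|\langle N_\tau\mid\mathbf y\rangle\bigr\|\le\tau\|h\|.
$$

Solving the equation for $z$ path by path and integrating by parts gives

$$
z_0=\int_0^\infty\lambda_{-\tau}\exp\Bigl(-\int_{-\tau}^0\lambda_t\,dt\Bigr)\,N_\tau\,d\tau.
$$

The weight multiplying $N_\tau$ is a function of $\mathbf y$ and is at most $\lambda_+\mathrm e^{-\lambda_-\tau}$. It follows that

$$
\bigl\|\langle z_0\mid\mathbf y\rangle\bigr\|\le\lambda_+\|h\|\int_0^\infty\tau\,\mathrm e^{-\lambda_-\tau}d\tau,
$$

which is Eq. 9.

### Information and performance in the temporal-sensing model

*Moments.* For even $n\ge2$, let $U=f^n+Kv^n$. For $\alpha\le1$,

$$
LU\le-n\rho f^n+n|f|^{n-1}|v|-Kn(1-\theta)v^n+n(n-1)\bigl(f^{n-2}+Kv^{n-2}\bigr).
$$

For large $K$, Young's inequality gives $LU\le C_1-C_2U$, with constants independent of $\alpha$ and $\beta$. So a unique steady state exists, and each of its moments is bounded uniformly.

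By Eq. 8, $u=O(\beta)$ and $u-\beta f=O(\beta^2)$ in every $L^n$ norm. Stationarity of the averages of $v$, $v^2$ and $fv$ gives

$$
\langle v\rangle=\langle uv\rangle,\qquad
\langle v^2\rangle=1+\langle uv^2\rangle=1+O(\beta),\qquad
(1+\rho)\langle fv\rangle=\alpha\langle v^2\rangle+\langle ufv\rangle. \tag{16}
$$

*Feedforward information.* Apply Eq. 9 with $y=f$, $z=v$, $h=\alpha v$ and $\lambda=1-u$. It gives $\|\hat v\|=O(\alpha)$. By Eq. 2,

$$
\mathcal T_{\rm FF}=\frac{\alpha^2}{4}\bigl(\langle v^2\rangle-\|\hat v\|^2\bigr)=\frac{\alpha^2}{4}\bigl[1+O(\alpha^2+\beta)\bigr].
$$

*Drift.* When $v$ is averaged against a function of $f$, it can be replaced by $\hat v$. Cauchy–Schwarz then gives $\langle ufv\rangle=O(\alpha\beta)$ and $\langle(u-\beta f)v\rangle=O(\alpha\beta^2)$. By Eq. 16,

$$
\langle v\rangle=\beta\langle fv\rangle+O(\alpha\beta^2)=\frac{\alpha\beta}{1+\rho}\bigl[1+O(\beta)\bigr].
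$$

*Feedback information.* Remove from $f$ the part driven by the velocity:

$$
z_t=f_t-\alpha\int_0^\infty\mathrm e^{-\rho\tau}v_{t-\tau}\,d\tau.
$$

Then $\dot z=-\rho z+\psi$, so $z$ is Gaussian with variance $1/\rho$. Eq. 9 with $y=v$, $h=uv$ and $\lambda=\rho$ gives $\|\hat z\|=O(\beta)$, where $\hat z=\langle z\mid\mathbf v\rangle$.

Both $v$ and $f-z$ are functions of $\mathbf v$. Hence $h-\hat h=\beta v(z-\hat z)+O(\beta^2)$ in $L^2$, and

$$
\|v(z-\hat z)\|^2=\langle v^2z^2\rangle-\langle v^2z\,\hat z\rangle=\langle v^2z^2\rangle+O(\beta).
$$

Stationarity of $\langle v^2z^2\rangle$ gives $(1+\rho)\langle v^2z^2\rangle=\langle v^2\rangle+\langle z^2\rangle+\langle uv^2z^2\rangle$. Thus $\langle v^2z^2\rangle=1/\rho+O(\beta)$, and Eq. 2 gives

$$
\mathcal T_{\rm FB}=\frac{\|h-\hat h\|^2}{4\rho}=\frac{\beta^2}{4\rho^2}\bigl[1+O(\beta)\bigr].
$$

This proves Eq. 10, and with it Eq. 11.

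### Relation to the strictly bilinear actuator

The following two facts explain Eq. 8. Neither is used in the proofs above.

*There is no steady state.* Take $u=\beta f$ and put $w=\alpha v-\rho f$. Then

$$
\dot f=w+\psi,\qquad \dot w=w(\beta f-1-\rho)+\rho f(\beta f-1)+\alpha\eta-\rho\psi.
$$

In the quadrant $w>1$, $\beta f>1+\rho$, both drifts exceed a positive constant. A Brownian motion with positive drift is almost surely bounded below. So a trajectory that starts deep enough in the quadrant stays there with probability at least $1/2$, and then either explodes or has $f\to\infty$. The noise is nondegenerate, so such starting points are reached with positive probability from anywhere. This rules out a stationary process.

*Clipping is rarely felt.* The clipped and unclipped trajectories agree until $|\beta f|$ exceeds $\theta$. In the clipped steady state with $\alpha,\beta\le1$, integrating the equation for $f$ shows that each moment of $\sup_{0\le t\le1}|f_t|$ is uniformly bounded. Markov's inequality and a union bound over unit intervals then bound the probability of disagreement before time $\tau$ by $C_n(1+\tau)\beta^n$, for every $n$.
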